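# The optimal size of modular neural circuits with drifting synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

When does a circuit with unreliable synapses have too many neurons? Raman and O'Leary argued, from an approximate analysis of noisy gradient descent, that such circuits have an optimal size. We determine, up to constant factors, how the smallest steady-state error attainable by *any* learning rule depends on size. Synapses undergo independent Brownian drift. The rule is restricted only in its rate of feedback information or its rate of plasticity, and either restriction defines a budget $J$, which we take to be large. The circuits are sums of $n$ feedforward modules with power-law neurons, or single hidden layers of $n$ logistic neurons. They perform a fixed, finite, realizable task.

For modules that are homogeneous of degree $q$ in their weights, the error has order $n^{-(1-2/q)}/J$ up to the size $\nu=J^{q/(q+2)}$. Beyond this size it grows as $(n/J)^q$ if neurons cannot be silenced, and stays at order $\nu^{-2}$ if they can. Logistic neurons follow the second law with $q=\infty$.

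Wiring matters as much as size. Fully connected piecewise-linear networks of fixed depth, with biases only in the first layer, have error at least of order $1/J$ at every width. No linear excitatory wiring of depth $L$ improves on order $J^{-2L/(L+2)}$. No circuit with a linear readout of bounded mean-square weight improves on order $J^{-2}$. Both exponents are sharp.

## Introduction

Synapses change strength even when nothing is being learned [1]. A circuit that is to keep performing a task must repair itself continually, using whatever feedback and plasticity it can afford. Extra neurons have two opposing effects on this repair. They allow a computation to be spread thinly, so that each synapse matters less. They also add synapses that need looking after.

Raman and O'Leary [2] proposed that intrinsic synaptic noise gives circuits an optimal size, and suggested a link to the learning deficits that accompany hyperconnectivity. They later studied how much plasticity best offsets drift [3]. Their size formulae come from a second-order expansion along a noise-corrupted gradient step, together with approximations for how gradients and Hessians change as a network grows. This leaves open whether the optimum belongs to the circuit or to that family of rules. A better rule might use memory or curvature, move to a less sensitive solution, or switch surplus neurons off.

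Other studies of circuit size do not settle this question. They analyse particular algorithms [4–6], frozen weight errors [7], or the effect of limited training data [8]. The theory of fault tolerance obtains arbitrarily high reliability from sufficiently many components [9, 10], but its faults do not accumulate in the parameters over time.

The closest general result comes from control theory. Leighton et al. [11] bounded the information rate needed to maintain a steady-state distribution. For free diffusion, their bound is proportional to Fisher information and is attained. The best performance is then given by a Schrödinger ground-state problem, as it classically is when control effort is limited [12]. We start from this reduction, but it does not reveal the effect of size. For a neural network the potential is nonconvex and often nonsmooth, its minimizers form an unbounded set, and the dimension of interest grows with the budget.

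Here we solve this problem, up to constants, for modular networks of every size above the task's dimension. Supralinear neurons or deep modules make redundancy useful even to the best rule. The benefit ends at a size that is an explicit power of the budget, and further growth is harmful only if neurons cannot be silenced. We also show that adding connections can raise the best attainable error by a power of the budget, and we give limits that hold for arbitrary wiring. The lower bounds rest on rescaling modules exactly, so they need no expansion about a minimum.

## Results

### Modelling an arbitrary learning rule

A circuit has weights $w\in\mathbb R^N$, a scalar output $f_w(x)$, and task error

$$F(w)=\sum_{\mu=1}^P\big(f_w(x_\mu)-y_\mu\big)^2 .$$

The inputs are distinct. One input coordinate always equals 1, and supplies a bias. The weights evolve as

$$w(t)=u(t)+\sigma B(t),$$

where $B$ is a standard $N$-dimensional Brownian motion. Thus $\sigma$ is the intrinsic noise per synapse, called $\gamma_3$ in [2]. The process $u$ consists of the initial weights plus all subsequent plasticity.

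A **learning rule** is any right-continuous process $u$ with left limits, adapted to a filtration in which $B$ is a Brownian motion. It may be random and nonlocal, have unlimited memory, and know the task. We impose one of two restrictions.

* **Limited feedback.** The mutual information satisfies $\limsup_{t\to\infty}t^{-1}I(B_{[0,t]};u_{[0,t]})\le R$. This covers every rule that observes the circuit through a memoryless channel of capacity $R$ nats per unit time. We put $J=2R/\sigma^2$.
* **Limited plasticity.** The process $u$ is absolutely continuous and $\limsup_{t\to\infty}t^{-1}\,\mathbb E\int_0^t\|\dot u\|^2ds\le\gamma^2$. The rule may observe every weight exactly. This is the counterpart of the fixed rate $\gamma_1$ in [2]. We put $J=4\gamma^2/\sigma^4$.

We call $J$ the **budget**. The steady-state error of a rule is $\liminf_{t\to\infty}t^{-1}\int_0^t\mathbb EF(w(s))\,ds$, and $\mathcal E$ is its infimum over rules with budget $J$. All our results hold for either restriction and for any initial weights.

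Both restrictions limit how tightly the weights can be confined. For a probability density $p$, the Fisher information is

$$\mathcal J(p)=4\int\|\nabla\sqrt p\|^2\,dw .$$

It is infinite for any law that has no density with $\sqrt p\in H^1$.

**Lemma 1.**

*(a) For a rule with budget $J$, let $p_t$ be the law of the weights at a uniformly random time in $[1,t]$. Then $\limsup_{t\to\infty}\mathcal J(p_t)\le J$.*

*(b) If $p$ has compact support and $\mathcal J(p)\le J$, and $F$ is continuous with polynomial growth, then $\mathcal E\le\mathbb E_pF$.*

This is the reduction of [11, 12] in the form we need. Methods includes a proof that does not assume stationarity.

### Steady-state error as a function of circuit size

We consider circuits whose output is a sum $f=g_1+\dots+g_n$ over modules. The modules have the same architecture and separate weights. There are two kinds.

A **power-law module** is a fully connected network with $L\ge2$ layers of synapses and fixed hidden widths:

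$$h_0=x,\qquad h_l=\phi(W_lh_{l-1})\quad(1\le l<L),\qquad g=W_Lh_{L-1}.$$

The activation is $\phi(z)=z^k$ for $z\ge0$ and $\phi(z)=\lambda|z|^k$ for $z<0$, where $k\ge1$ and $\lambda\in\mathbb R$. The output $g$ is positively homogeneous in the weights, with degree

$$q=1+k+\dots+k^{L-1}.$$

We call the module *rectified* if $\lambda=0$ and *leaky* otherwise. Linear, leaky ReLU and quadratic neurons are all leaky.

A **logistic module** is one neuron, $g=a\,\phi(\theta\cdot x)$, with $\phi(z)=1/(1+e^{-z})$. We assign it $q=\infty$.

An ordinary network with one hidden layer of any of these neurons is such a circuit, with each hidden neuron a module.

We assume that the target vector $(y_\mu)$ is nonzero and is produced by some teacher circuit built from the same modules. Define

$$\alpha=1-\frac2q,\qquad \nu=J^{1/(2-\alpha)}=J^{q/(q+2)} .$$

For logistic modules, $\alpha=1$ and $\nu=J$.

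**Theorem 1 (size law).** *Fix the task and the module architecture. There is a $J_0$ such that, for all $J\ge J_0$ and $n\ge P$,*

$$
\mathcal E(n,J)\asymp
\begin{cases}
n^{-\alpha}/J, & n\le\nu,\\[2pt]
(n/J)^q, & n\ge\nu,\ \text{leaky modules},\\[2pt]
\nu^{-2}, & n\ge\nu,\ \text{rectified or logistic modules}.
\end{cases}
\tag{1}
$$

*Here $\asymp$ means that the ratio lies between positive constants that depend only on the task and the module architecture. The lower bounds hold for every $n\ge1$.*

The three expressions agree at $n=\nu$. For leaky modules with $q>2$, the error falls as one power of $n$ and then rises as another, so **every optimal size has order $\nu$**. For rectified modules with $q>2$, and for logistic modules, $\nu$ is the order of the smallest size that comes within a constant factor of the best error. When $q=2$, redundancy gains at most a constant factor.

| Module | $q$ | Size $\nu$ | Order of least error |
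|---|---|---|---|
| One piecewise-linear neuron | $2$ | $J^{1/2}$ | $J^{-1}$ |
| One neuron of power $k$ | $k+1$ | $J^{(k+1)/(k+3)}$ | $J^{-2(k+1)/(k+3)}$ |
| Piecewise-linear, depth $L$ | $L$ | $J^{L/(L+2)}$ | $J^{-2L/(L+2)}$ |
| One logistic neuron | $\infty$ | $J$ | $J^{-2}$ |

An informal calculation explains the exponents. If $n$ power-law modules share the output equally, their weights have size $\delta=n^{-1/q}$. The squared gradient of the output is then $n\delta^{2q-2}=n^{-\alpha}$. A budget $J$ confines the few directions that affect the output to variance $1/J$, which gives the first line of (1).

Each module must also be kept within its operating range, at a cost of $\delta^{-2}$. This exhausts the budget when $n/\delta^2=J$, that is, at $n=\nu$. In a larger circuit the weights spread to $\delta^2=n/J$, which gives the second line. A neuron with a threshold can avoid this fate. Once it is far below threshold, its weights can wander widely without effect.

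Methods proves that no rule can do better, even by using unequal modules, cancellation between modules, or correlations among all the weights.

### Additional connections can remove the benefit of size

For piecewise-linear neurons, the lower bound depends on the number of modules and is unaffected by their widths.

**Theorem 2 (dense wiring).** *Fix the task, $L$ and $\lambda$, and let $k=1$. There are $c,J_0>0$ such that, for $J\ge J_0$, every circuit of $n$ modules with arbitrary hidden widths satisfies*

$$\mathcal E\ge \frac{c}{J\,\min(n,\nu)^{\alpha}} .$$

*In particular, a fully connected network ($n=1$) has $\mathcal E\ge c/J$ at every width.*

Take $L\ge3$ and a circuit of $\lceil\nu\rceil$ modules. Now add all the missing synapses between consecutive layers. The neurons are unchanged and the old solutions remain available. Yet the best attainable error rises from order $J^{-2L/(L+2)}$ to at least $c/J$. A rule cannot recover by holding the new weights at zero, because doing so also consumes its budget.

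### Bounds that hold for arbitrary wiring

We next ask how far a different architecture could improve on these exponents.

**Theorem 3.**

*(a) **Bounded readout.** Let $f=a\cdot h$, where $a\in\mathbb R^m$ are drifting weights and $h$ is any measurable function of the input and the remaining weights. Suppose a rule with budget $J$ satisfies $\limsup_{t\to\infty} t^{-1}\int_0^t\mathbb E\|a\|^2ds\le m\bar a^2$. Then $m\le J\bar a^2$, and the steady-state error is at least*

$$\frac{\max_\mu y_\mu^2}{64\,\bar a^4J^2}.$$

*Logistic circuits attain order $J^{-2}$, with $\bar a$ depending only on the task.*

*(b) **Excitatory wiring.** Consider any feedforward graph of linear neurons in which a synapse of weight $w$ has efficacy $w_+=\max(w,0)$. Suppose that inputs are nonnegative, some target is positive, and every input–output path has at most $L$ synapses, where $L\ge2$. Then, for $J\ge1$,*

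$$\mathcal E\ge cJ^{-2L/(L+2)},$$

*where $c>0$ depends only on $L$ and the task. For a task with one input pattern, parallel chains attain this order as $J\to\infty$.*

*(c) **Unrestricted wiring.** For the task with input 1 and target 1, and all large $J$, there is a feedforward linear network with signed weights for which $\mathcal E\le\exp(-cJ^{1/4})$, where $c>0$ is an absolute constant.*

Part (b) allows skip connections, multiple contacts between a pair of neurons, and silent synapses. It therefore covers any pruning that the rule might perform. Part (c) shows that a power-law bound needs some restriction of the kind imposed in (a) or (b). Its network uses inhibition and exponentially large weights.

## Discussion

Theorem 1 establishes the optimal size proposed in [2] for a class of nonlinear circuits, with the learning rule optimized at every size. It also separates the conditions behind the two halves of that proposal. Within this class, redundancy improves the order of the error when modules are deep or neurons respond supralinearly. Power-law responses with exponents above one are common in visual cortex [13]. Excess size is harmful when surplus neurons cannot be switched off. Theorem 2 identifies a separate cost of hyperconnectivity, which persists even for neurons with a threshold.

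One relation holds for all the modules considered. At size $\nu$, the root-mean-square error has order $1/\nu$. Growth therefore stops paying when the error of the whole circuit is comparable to the contribution of a single module.

The results have definite limits. They concern steady-state error on a fixed finite task, and do not address learning speed or how the constants grow with task complexity. Noise is additive and independent of the weights, as in [2]. Theorems 1 and 2 allow biases only in the first layer. The rules that attain our bounds use a teaching signal designed for the task, and we do not claim that they are local. Whether local plasticity can attain the same exponents remains open. The lower bounds apply to it in any case.

## Methods

Constants $c,C>0$ may change from line to line and never depend on $n$ or $J$. We write $[r]_\rho$ for $r$ clipped to $[-\rho,\rho]$.

### 1. From learning rules to weight distributions

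We prove Lemma 1 using two standard facts. First, Fisher information is convex and weakly lower semicontinuous. Second, the law of a Brownian motion with adapted drift $\beta$ has relative entropy at most $\frac12\mathbb E\int\|\beta\|^2$ with respect to Wiener measure [14]. Consequently, if $(B,B')$ is a Brownian motion in a filtration to which $\beta$ is adapted, and $Y=\int\beta\,ds+B'$, then

$$I(B_{[0,t]};Y_{[0,t]})\le\tfrac12\,\mathbb E\int_0^t\|\beta\|^2ds. \tag{2}$$

**Part (a), limited feedback.** Fix $t>1$ and let $I_t=I(B_{[0,t]};u_{[0,t]})$, which is finite. Divide $[1,t]$ at times $t_0,t_1,\dots$ into steps of length $\Delta$. Let $\mathcal U_j$ be the history of $u$ up to $t_j$, and put

$$B_j=B(t_j),\qquad \xi_j=\sigma(B_{j+1}-B_j),\qquad V_j=w(t_j)+\xi_j .$$

Write $\mathsf H$ for differential entropy. All the entropies below are finite because $I_t$ is finite. Since $\xi_j$ is independent of the past,

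$$\mathsf H(B_{j+1}|\mathcal U_j)-\mathsf H(B_j|\mathcal U_j)=I(\xi_j;V_j,\mathcal U_j)\ge I(\xi_j;V_j)\ge\frac{\sigma^2\Delta}{2}\mathcal J(p_{V_j}).$$

For the last inequality, a law with mean $v$ has relative entropy at least $\|v\|^2/(2\sigma^2\Delta)$ from the law of $\xi_j$. Apply this to the conditional law of $\xi_j$ given $V_j$, whose mean is $-\sigma^2\Delta\,\nabla\log p_{V_j}(V_j)$.

We also have

$$\mathsf H(B_{j+1}|\mathcal U_j)-\mathsf H(B_{j+1}|\mathcal U_{j+1})\le I(B_{[0,t]};\mathcal U_{j+1}|\mathcal U_j).$$

Sum over $j$. The chain rule and the bound $\mathsf H(B_0|\mathcal U_0)\ge\mathsf H(B(1))-I(B_{[0,t]};\mathcal U_0)$ give

$$\frac{\sigma^2\Delta}{2}\sum_j\mathcal J(p_{V_j})\le I_t+\mathsf H(B(t))-\mathsf H(B(1))=I_t+\frac N2\log t .$$

As $\Delta\to0$, the average of the laws of the $V_j$ converges weakly to $p_t$. Hence

$$\mathcal J(p_t)\le\frac{2I_t+N\log t}{\sigma^2(t-1)},$$

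which proves the claim.

**Part (a), limited plasticity.** On an enlarged probability space, write $\sigma B=\sigma'(B^1+B^2)$, with independent Brownian motions and $\sigma'=\sigma/\sqrt2$. Regard $u+\sigma'B^2$ as a rule acting against the noise $\sigma'B^1$. By (2), its information rate is at most $\gamma^2/\sigma^2$. Its feedback budget is therefore at most $4\gamma^2/\sigma^4$, and the previous case applies.

**Part (b).** Let $p^\varepsilon$ be the convolution of $p$ with a Gaussian of covariance $\varepsilon I$. Then $\mathcal J(p^\varepsilon)\le J$. For limited plasticity and limited feedback, respectively, use

$$du=\tfrac12\sigma^2\nabla\log p^\varepsilon(w)\,dt,\qquad\qquad du=\sigma^2\nabla\log p^\varepsilon(w)\,dt+\sigma\,dB' .$$

In both cases $w$ is a Langevin diffusion with invariant density $p^\varepsilon$.

Compact support of $p$ implies that $\nabla\log p^\varepsilon$ equals $-w/\varepsilon$ plus a bounded Lipschitz function. The diffusion is thus ergodic, and each of its moments is bounded uniformly in time. Time-averaged expectations of continuous functions of polynomial growth converge to their values under $p^\varepsilon$.

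The first rule therefore has mean-square speed at most $\sigma^4J/4$. By (2), the second has information rate at most $\sigma^2J/2$. Both have error $\mathbb E_{p^\varepsilon}F$, which tends to $\mathbb E_pF$ as $\varepsilon\to0$. ∎

From now on, expectations refer to a density $p$ with $\mathcal J(p)\le J$. By Lemma 1 it suffices to bound $\mathbb EF$, since changing $J$ by a constant factor affects only the constants in (1). For lower bounds we fix one input $x$ with target $y\ne0$ and put $r=f_w(x)-y$. Then $\mathbb Er^2\le\mathbb EF$, which we may assume finite.

### 2. Vector fields that rescale a module

**Lemma 2.** *Let $X$ be a locally Lipschitz vector field. Suppose that $\mathbb E\|X\|^2<\infty$ and that the negative part of $\operatorname{div}X$ is integrable. Then*

$$\mathbb E\operatorname{div}X\le\big(\mathcal J(p)\,\mathbb E\|X\|^2\big)^{1/2}. \tag{3}$$

*If $X$ points along a subset of the coordinates, it need only be locally Lipschitz in those coordinates, and $\mathcal J(p)$ may be replaced by their contribution to it.*

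*Proof.* The density belongs to $W^{1,1}$. For a smooth compactly supported cutoff $0\le\chi\le1$,

$$\int\chi p\operatorname{div}X=-\int\chi X\cdot\nabla p-\int pX\cdot\nabla\chi .$$

Apply Cauchy–Schwarz, and let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. For the last assertion, do this with the other coordinates fixed and then integrate over them. ∎

The next lemma contains all that the main lower bound needs to know about a module. We write $Zg$ for $Z\cdot\nabla g$. Derivative identities hold almost everywhere.

**Lemma 3.** *On the set of module weights where $g=g(x)\ne0$, there is a locally Lipschitz field $Z$ such that*

$$Zg=g,\qquad\operatorname{div}Z\ge0,\qquad
\|Z\|^2\le\begin{cases}C|g|^{2/q}&\text{(power law)},\\ 1+g^2&\text{(logistic)}.\end{cases}$$

*If $k=1$, the constant $C$ does not depend on the hidden widths.*

*Proof.* For a logistic module, let $\theta_0$ be the bias weight and take

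$$Z=\partial_{\theta_0}+g\,\partial_a .$$

Since $\phi'=\phi(1-\phi)$, we get $Zg=a\phi(1-\phi)+a\phi^2=g$. Also $\operatorname{div}Z=\phi\ge0$ and $\|Z\|^2=1+g^2$.

For a power-law module, every $h_l$ is nonzero when $g\neq0$. Let $\hat h_l=h_l/\|h_l\|$ and $\zeta_l=W_l\hat h_{l-1}$. If $\lambda=0$ and $l<L$, replace $\zeta_l$ by its coordinatewise positive part. Put $\omega_l=\|\zeta_l\|>0$ and $q_l=k^{L-l}$, so that $\sum_lq_l=q$.

Let $X_l$ be the field whose $W_l$ component is $\zeta_l\hat h_{l-1}^{\mathsf T}$ and whose other components vanish. Its flow rescales $\zeta_l$ and multiplies each later activity vector by a positive scalar. It leaves every $\hat h_j$ unchanged, and also every $\zeta_j$ with $j\ne l$. Thus

$$\|X_l\|=\omega_l,\qquad X_lg=q_lg,\qquad X_l\omega_j=\mathbf 1_{j=l}\,\omega_l,\qquad \operatorname{div}X_l=d_l,$$

where $d_l\ge1$ is the number of nonzero coordinates of $\zeta_l$.

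We move all layers at equal speed, setting

$$H=\sum_l\frac{q_l}{\omega_l},\qquad Z=\frac1H\sum_l\frac{X_l}{\omega_l}.$$

Then $Zg=g$ and $\|Z\|=\sqrt L/H\le\sqrt L\min_l\omega_l$. Direct differentiation gives

$$\operatorname{div}Z=\sum_l\frac{d_l-1}{\omega_lH}+\sum_l\frac{q_l}{\omega_l^2H^2}\ge0 .$$

It remains to bound $\min_l\omega_l$. In a hidden layer of width $m$,

$$\|\phi(\zeta_l)\|\ge c_\lambda m^{-(k-1)/2}\omega_l^k,$$

where $c_0=1$ and $c_\lambda=\min(1,|\lambda|)$ for $\lambda\neq0$. We also have $h_l=\|h_{l-1}\|^k\phi(\zeta_l)$ and $|g|=\|h_{L-1}\|\omega_L$. Together these give

$$|g|\ge c\prod_l\omega_l^{q_l}\ge c\,(\min_l\omega_l)^q. \tag{4}$$

The constant is independent of the widths when $k=1$. ∎

### 3. Lower bounds in Theorems 1 and 2

Let $J\ge1$ and $s_i=|g_i(x)|$. Put $G(s)=s^{1+\alpha}$ for power-law modules and $G(s)=s^2+s^4$ for logistic modules. Define

$$S=\sum_{i:\,s_i>0}s_i^\alpha,\qquad U=\sum_is_i^{1+\alpha},\qquad M^2=J^{-1-\alpha}+\sum_iG(s_i).$$

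Take any $\rho>0$ with $\rho^2\ge16\,\mathbb EF$. It suffices to bound $\rho^2$ from below.

**Step 1: the cost of confining the modules.** For $\varepsilon>0$, let

$$b(s)=s^\alpha\min\{(s/\varepsilon-1)_+,\,1\},\qquad Y_i=b(s_i)Z_i,$$

where $Z_i$ is the field of Lemma 3 for module $i$. Extended by zero, both $Y_i$ and $\operatorname{sgn}(g_i)Y_i$ are locally Lipschitz on $\mathbb R^N$. The $Y_i$ are mutually orthogonal and $\|Y_i\|^2\le CG(s_i)$. Hence any signed sum of the fields $Y_i/M$ has norm at most $C$.

Write $\operatorname{div}(Y_i/M)=D_i-Q_i$, where

$$D_i=\frac{s_ib'(s_i)+b(s_i)\operatorname{div}Z_i}{M}\ge\frac{\alpha\, b(s_i)}{M},\qquad Q_i=\frac{b(s_i)\,s_iG'(s_i)}{2M^3}\ge0 .$$

Since $sG'(s)\le4G(s)$ and $s_i^{1+\alpha}\le M^2$,

$$\sum_iQ_i\le\frac{2\max_i b(s_i)}{M}\le2M^{-(1-\alpha)/(1+\alpha)}\le2\sqrt J .$$

Applying (3) to $\sum_iY_i/M$ now gives

$$\mathbb E\sum_i(D_i+Q_i)\le C\sqrt J. \tag{5}$$

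**Step 2: the cost of confining the output.** Consider the field

$$X=[r]_\rho\sum_i\operatorname{sgn}(g_i)\,\frac{Y_i}{M} .$$

Its norm is at most $C\rho$. Because $Z_ig_i=g_i$,

$$\operatorname{div}X\ge\mathbf 1_{|r|<\rho}\,\frac{\sum_ib(s_i)s_i}{M}-\rho\sum_i(D_i+Q_i).$$

The last term is controlled by (5). Apply (3), and then let $\varepsilon\downarrow0$ both here and in (5). Monotone convergence gives

$$\mathbb E\,\frac{\alpha S}{M}\le C\sqrt J,\qquad \mathbb E\Big[\mathbf 1_{|r|<\rho}\frac UM\Big]\le C\rho\sqrt J .$$

By Markov's inequality, there is an event $\mathcal G$ of probability at least $3/4$ on which

$$|r|<\rho,\qquad\alpha S\le C\sqrt J\,M,\qquad U\le C\rho\sqrt J\,M. \tag{6}$$

Suppose that $U\ge J^{-1-\alpha}$ at a point of $\mathcal G$. Then $M^2\le2U$ for power-law modules, and $M^2\le2U+U^2$ for logistic modules. At that point, (6) implies

$$\rho^2J\ge cU\quad\text{(power law)},\qquad\rho^2J\ge c\min(U,1)\quad\text{(logistic)}. \tag{7}$$

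**Step 3: the limit to the benefit of redundancy.** We show that

$$\rho^2\ge cJ^{-1}\min(n,\nu)^{-\alpha}. \tag{8}$$

This is immediate if $\rho>|y|/2$. Otherwise, fix a point of $\mathcal G$. There $\sum_is_i\ge|y|/2$, and Hölder's inequality gives both

$$\frac{|y|}2\le n^{\alpha/(1+\alpha)}U^{1/(1+\alpha)}\qquad\text{and}\qquad\frac{|y|}2\le S^\alpha U^{1-\alpha}.$$

The first inequality yields $U\ge cn^{-\alpha}$.

Combining the second with (6) and $U\le M^2$ yields $c\le J^{\alpha/2}M^{2-\alpha}$. (When $\alpha=0$, no bound on $S$ is needed.) Hence $M^2\ge c\nu^{-\alpha}$.

Either $U>1$, or $M^2\le J^{-1-\alpha}+2U$. Moreover, $J^{-1-\alpha}\le\nu^{-\alpha}/J$. In both cases, for large $J$,

$$U\ge c\nu^{-\alpha}\ge J^{-1-\alpha}.$$

Now (7) gives (8).

Since $J^{-1}\nu^{-\alpha}=\nu^{-2}$, this proves the first and third lower bounds in (1). The modules entered only through Lemma 3, so it also proves Theorem 2.

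**Step 4: the penalty for leaky modules.** Let $\lambda\ne0$ and $n\ge\nu$. Every activity vector is then nonzero almost everywhere. Let $z_{il}$ be the first coordinate of $\zeta_l$ in module $i$. Let $\mathcal J_{il}$ be the contribution of that module's layer $l$ to $\mathcal J(p)$.

Apply the coordinate form of Lemma 2 to the field $[z_{il}]_\eta\,\hat h_{l-1}$, placed in the first row of $W_l$. The vector $\hat h_{l-1}$ does not depend on that row, so

$$\mathbb P(|z_{il}|<\eta)\le\eta\sqrt{\mathcal J_{il}} .$$

The expected number of pairs $(i,l)$ with $|z_{il}|<\eta$ is therefore at most $\eta\sqrt{nLJ}$.

Choose $\eta=\frac14\sqrt{n/(LJ)}$. With probability at least $1/2$, at least $n/2$ modules have $\omega_l\ge\eta$ in every layer. By (4), each of these has $s_i\ge c\eta^q$. As $q(1+\alpha)=2q-2$,

$$U\ge cn(n/J)^{q-1}\ge c\nu^{-\alpha}.$$

This event meets $\mathcal G$. For large $J$, (7) gives $\rho^2\ge c(n/J)^q$. ∎

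### 4. Upper bounds in Theorem 1

We confine most weights loosely and use a few collective readout directions to cancel the resulting error.

A *bump of radius $\ell$* is a translate of the density $\ell^{-1}\cos^2(\pi z/2\ell)$ on $[-\ell,\ell]$. Its Fisher information is $\pi^2/\ell^2$.

A *feature* is the vector of activities of a last-layer hidden neuron over the $P$ inputs. Let $\mathcal V$ be the span of all attainable features, and let $K=\dim\mathcal V\le P$. This space contains every output vector and the target vector $\mathbf y$. Divide the modules into $K$ groups of nearly equal size. Fix a small constant $\kappa>0$.

**Hidden weights, power-law case.** Choose hidden-weight settings $\theta_1,\dots,\theta_K$ for which the features $\mathbf h_1,\dots,\mathbf h_K$ of the first last-layer neuron form a basis of $\mathcal V$. Set

$$\delta=\max\big(n^{-1/q},\sqrt{n/J}\big),\qquad\bar h=\delta^{q-1}.$$

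Give the hidden weights in group $j$ independent bumps of radius $\kappa\delta$, centred at $\delta\theta_j$.

**Hidden weights, logistic case.** Suppose that $n\le\lceil J\rceil$. The functions $\theta\mapsto e^{\theta\cdot x_\mu}$ are linearly independent. We may therefore choose $\theta_1,\dots,\theta_P$ so that the vectors $\mathbf h_j=(e^{\theta_j\cdot x_\mu})_\mu$ form a basis of $\mathbb R^P$. These vectors are limits of rescaled features, so $\mathcal V=\mathbb R^P$.

Set $\delta=1$ and $\bar h=\kappa/n$. In group $j$, use independent bumps of radius $\kappa$, centred at $\theta_j$ with its bias lowered by $\log(n/\kappa)$.

In both cases $n\delta\bar h\ge c$ and $n/\delta^2\le2J$. On the support of these bumps:

* the first feature of each module in group $j$ is $\bar h(\mathbf h_j+O(\kappa))$;
* every feature has norm at most $C\bar h$ and Lipschitz constant at most $C\bar h/\delta$.

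**Readout weights.** Let $v_j$ be the sum of the first readout weights of the modules in group $j$, divided by the square root of the group size. Complete $v=(v_1,\dots,v_K)$ to orthonormal coordinates for all the readout weights. Give the additional coordinates independent bumps of radius $\kappa\delta$, centred at zero.

Let $\xi$ denote all coordinates other than $v$, including the hidden weights. Their product density $\psi_0^2$ has Fisher information at most $Cn/\delta^2\le CJ$.

The output vector has the form $\Phi(\xi)v+\mathbf f_0(\xi)$. For sufficiently small $\kappa$, the map $\Phi:\mathbb R^K\to\mathcal V$ is invertible on the support, with

$$\|\Phi\|\le C\sqrt n\,\bar h,\qquad\|\Phi^{-1}\|\le\frac C{\sqrt n\,\bar h},\qquad\|\mathbf f_0\|\le Cn\delta\bar h .$$

Thus $v^*(\xi)=\Phi^{-1}(\mathbf y-\mathbf f_0)$ fits the task exactly, and $\|v^*\|\le C\sqrt n\,\delta$.

At $(\xi,v^*)$, the full readout vector $a$ satisfies $\|a\|^2\le Cn\delta^2$. The squared norm of the Jacobian of the output vector is therefore at most

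$$C\big(n\bar h^2+\|a\|^2\bar h^2/\delta^2\big)\le Cn\bar h^2 .$$

Differentiating $\Phi v^*+\mathbf f_0=\mathbf y$ gives $\|Dv^*\|\le C$.

Let $\psi_1^2$ be a product of $K$ centred bumps of radius $J^{-1/2}$, and define

$$\sqrt{p(\xi,v)}=\psi_0(\xi)\,\psi_1\big(v-v^*(\xi)\big).$$

This is a compactly supported probability density, and

$$\mathcal J(p)\le2\mathcal J(\psi_0^2)+\big(1+2\sup\|Dv^*\|^2\big)\mathcal J(\psi_1^2)\le CJ .$$

On its support,

$$F=\|\Phi\,(v-v^*)\|^2\le Cn\bar h^2/J .$$

For power-law modules, $n\bar h^2/J=\max\{n^{-\alpha}/J,\ (n/J)^q\}$. For logistic modules it has order $1/(nJ)$.

**Silencing surplus modules.** For rectified or logistic circuits with $n>\lceil\nu\rceil$, use this construction on $\lceil\nu\rceil$ modules. Give all remaining weights independent bumps of radius $\Lambda$. Centre the first-layer biases at $-C\Lambda$ and the other weights at zero, with $C$ large enough that every first-layer input is at most $-\Lambda$.

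The surplus modules then contribute zero output in the rectified case, and at most $n\Lambda e^{-\Lambda}$ in the logistic case. Their Fisher information is at most $Cn/\Lambda^2$. Both effects are negligible for large $\Lambda$.

Finally, run the construction with $J/C$ in place of $J$ and apply Lemma 1(b). This proves all the upper bounds in (1). ∎

### 5. Arbitrary wiring

**Proof of Theorem 3(a).** By Lemma 1(a) and a limiting argument, we may assume that $\mathcal J(p)\le J$ and $\mathbb E\|a\|^2\le m\bar a^2$. Choose the input with the largest $|y|$.

Apply Lemma 2 in the readout coordinates, first to the field $a$ and then to $r\,h/\|h\|$, taken as zero where $h=0$. The results are

$$m\le J\bar a^2,\qquad\mathbb E\|h\|\le\sqrt{J\,\mathbb Er^2}.$$

In particular $J\bar a^2\ge1$, so the claim holds if $\mathbb Er^2>y^2/8$. Otherwise $|f|\ge|y|/2$ with probability at least $1/2$, and

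$$\frac{y^2}{64}\le\big(\mathbb E\sqrt{|f|}\big)^4\le(\mathbb E\|a\|)^2(\mathbb E\|h\|)^2\le J^2\bar a^4\,\mathbb Er^2 .$$

For attainment, the logistic construction of Section 4 with $n\asymp J$ has error $O(J^{-2})$ and $\|a\|^2\le Cn$. ∎

**Proof of Theorem 3(b).** Fix an input with $y>0$. The output is a sum over paths,

$$f=\sum_\pi t_\pi,\qquad t_\pi=x_\pi\prod_{e\in\pi}(w_e)_+,$$

where $x_\pi$ is the input coordinate at which $\pi$ starts. Let $f_e\ge0$ be the coefficient of $(w_e)_+$ in $f$. It does not depend on $w_e$.

Put $\delta=J^{-1/(L+2)}$ and $\varepsilon=\kappa\delta^{(L-2)/2}$. The constant $\kappa>0$ will be chosen below, and the constants $C$ do not depend on it. Define

$$Y_e=f_e\min\{(w_e)_+/\delta,\,1\},\qquad M^2=\varepsilon^2+\|Y\|^2,\qquad A=\sum_{e:\,0<w_e<\delta}f_e .$$

Then $\operatorname{div}Y=A/\delta$.

Each $f_{e'}$ is a sum of nonnegative multilinear monomials of degree at most $L-1$. Hence

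$$0\le w_e\partial_eY_{e'}\le Y_{e'},\qquad\sum_ew_e\partial_eY_{e'}\le LY_{e'} .$$

Also, $Y_e/w_e$ equals $f_e/\delta$ when $0<w_e<\delta$, and is at most $M/\delta$ when $w_e\ge\delta$. It follows that

$$\tfrac12\,Y\cdot\nabla\|Y\|^2\le(A+LM)\|Y\|^2/\delta,$$

and therefore

$$\operatorname{div}\frac YM\ge\frac{A\varepsilon^2}{\delta M^3}-\frac L\delta .$$

Since $1/\delta\le\sqrt J$, Lemma 2 gives

$$\mathbb E\,\frac{A\varepsilon^2}{\delta M^3}\le C\sqrt J,\qquad\mathbb E\Big|\operatorname{div}\frac YM\Big|\le C\sqrt J .$$

Take $\rho>0$ with $\rho^2\ge16\,\mathbb EF$. We may assume that $\rho\le y/2$. Apply Lemma 2 to $[r]_\rho Y/M$, using $Y\cdot\nabla f\ge\|Y\|^2$. As in Section 3, Markov's inequality supplies a point at which

$$|r|<\rho,\qquad\frac{A\varepsilon^2}{\delta M^3}\le C\sqrt J,\qquad\frac{\|Y\|^2}{M}\le C\rho\sqrt J. \tag{9}$$

Suppose that $\|Y\|<\varepsilon$ at this point. Then $A\le C\delta\varepsilon\sqrt J$. The paths containing a weight below $\delta$ contribute at most $\delta A\le C\kappa$ to $f$.

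Consider any other path with $t_\pi>0$, and let $w_\pi\ge\delta$ be its smallest weight. If the path has at least two synapses, then $t_\pi/w_\pi^2\ge x_\pi\delta^{L-2}$. If it has one, then $t_\pi/w_\pi^2=x_\pi^2/t_\pi\ge x_\pi^2/(2y)$. Summing over these paths,

$$\|Y\|^2\ge\sum_\pi(t_\pi/w_\pi)^2\ge c\,\delta^{L-2}\sum_\pi t_\pi ,$$

with $c$ independent of $\kappa$. Their total contribution is thus at most $C\kappa^2$.

We obtain $y/2\le f\le C(\kappa+\kappa^2)$, which is false for small $\kappa$. Hence $\|Y\|\ge\varepsilon$, and (9) gives

$$\rho^2\ge c\,\varepsilon^2/J=c\,\kappa^2J^{-2L/(L+2)}.$$

For attainment when $P=1$, use Section 4 with linear chains and with all entries of $\theta_1$ equal to 1. Take $n$ to be a power of two in $(\nu/2,\nu]$, so that the weight scale is $n^{-1/L}$. Use the Haar basis for the readout coordinates.

Each readout weight then differs from their mean by at most $\kappa n^{-1/L}\sum_{j\ge1}2^{-j/2}$. The mean is $n^{-1/L}\big(y/\mathbf h_1+O(\kappa)+o(1)\big)$. For small $\kappa$ and large $J$, all weights on the support are positive. The construction is therefore excitatory, and its error is $O(J^{-2L/(L+2)})$. ∎

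**Proof of Theorem 3(c).** We iterate the idea behind Black's feedforward amplifier [15], in which a later stage measures and corrects the error of an earlier one.

Let $s\ge1$ be an integer and $\Lambda=2^s$. Stage $j=1,\dots,s$ contains two neurons, $R_j$ and $T_j$, with these nominal weights:

* $R_j$ receives the input with weight $\Lambda$, and each earlier $T_i$ with weight $-\Lambda^2$;
* a chain of $2s$ synapses, each of weight $1/2$, leads from $R_j$ to $T_j$;
* $T_j$ projects to the output with weight $\Lambda$.

Give each weight an independent bump of radius $1/(20s)$ about its nominal value. There are $O(s^2)$ weights, so $\mathcal J\le Cs^4$. Each chain has gain $\Lambda^{-2}(1+\vartheta_j)$, with $|\vartheta_j|\le1/4$.

Let $z_j$ be $\Lambda$ times the activity of $T_j$, and let $r_j=1-\sum_{i\le j}z_i$. Then

$$z_j=(1+\vartheta_j)(r_{j-1}+\epsilon_j),\qquad|\epsilon_j|\le\frac{1+\sum_{i<j}|z_i|}{20s\Lambda}.$$

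Starting from $r_0=1$, induction gives

$$|\epsilon_j|\le\frac1{10\Lambda},\qquad|z_j|\le2,\qquad|r_j|\le\frac{|r_{j-1}|}{4}+\frac1{8\Lambda}.$$

The output differs from $\sum_jz_j$ by at most $1/(10\Lambda)$. Hence

$$|f-1|\le4^{-s}+\frac1{6\Lambda}+\frac1{10\Lambda}\le2^{-s}.$$

Choose $s=\lfloor(J/C)^{1/4}\rfloor$ and apply Lemma 1(b). ∎
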